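\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\title{Preset Schedules for Anchored Gradient Descent Ascent:\\ An Instance-Wise Lower Bound and the Price of\\ an Unknown Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the $\cO(1/t)$ last-iterate rate of Anchored Gradient Descent Ascent can be improved by changing its schedule. A schedule is any infinite sequence of real step sizes and anchoring weights, fixed in advance and shared by the two players. Suppose a schedule guarantees a squared gradient norm $\|G(z_t)\|^2=\cO(R^2/t)$ uniformly over unconstrained $K$-smooth convex-concave problems, where $R$ is the initial distance to the solution set. We prove that it then has $\limsup_t t\|G(z_t)\|^2\ge K^2R^2$ on \emph{every} such problem, and that this constant is sharp on every problem. Hence no single schedule has the $\cO(1/t)$ guarantee for all $K$. The rate $\log^c t/t$ is attainable for all $K$ at once, and we determine the best growth of its constant. The logarithm of that constant has order $K^{2/c}$ for $0<c<1$, order $K^2\log K$ for $c=1$, and order $K^2/\log^{c-1}K$ for $c>1$. If the horizon $T$ is known, the rate $\cO(1/T)$ is attainable without $K$, with constant $e^{\cO(K^2)}$. No first-order method with preset coefficients reduces this to $e^{o(K^2)}$.
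\end{abstract}

\section{Introduction}
We consider the min-max problem
\[
\min_x\max_y L(x,y),
\]
where $L$ is smooth, convex in $x$ and concave in $y$. Write $z=(x,y)$ and $G=(\nabla_xL,-\nabla_yL)$. Gradient Descent Ascent (GDA) with a step size shared by both players fails already on $L=xy$. Anchored GDA \citep{ryu} repairs this with a pull toward the starting point, in the manner of \citet{halpern}:
\begin{equation}\label{eq:alg}
z_{t+1}=z_t-\alpha_tG(z_t)+\beta_t(z_0-z_t).
\end{equation}

\citet{ryu} proved $\|G(z_t)\|^2=\cO(1/t^{2-2p})$ for every $p\in(1/2,1)$. \citet{surina} asked whether $\cO(1/t)$ is attainable or a loss such as $\log^ct$ is unavoidable, and proved the $\cO(1/t)$ rate. \citet{chen} obtained the same rate independently and reports that it first appeared in a 2025 dissertation. \citet{cai} extended it to monotone inclusions.

The faster rate came with a change of information. The schedule of \citet{ryu} does not involve the Lipschitz constant $K$ of $G$, so one schedule serves all smooth problems. The $\cO(1/t)$ schedules all use $K$. This raises two questions: \emph{can another schedule keep the $\cO(1/t)$ guarantee and be faster, at least on easy problems? Can it keep the guarantee without knowing $K$?}

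Earlier lower bounds do not decide either question. The bound for general first-order methods is $\Omega(1/t^2)$, and anchored extragradient attains it \citep{yoon}. The $\Omega(1/t)$ bound of \citet{golowich} is for a class of methods with time-invariant coefficients. That restriction matters, since time-varying, negative and player-specific steps make even plain GDA converge \citep{shugart}. Lower bounds over all positive schedules have recently been proved for gradient descent on convex functions \citep{tsai}, where no anchor is present.

We answer both questions for arbitrary real schedules. Any schedule with the $\cO(1/t)$ guarantee on $K$-smooth problems pays $K^2R^2/t$ along a subsequence on each of them, where $R$ is the distance from $z_0$ to the solution set. This holds even if the problem is strongly convex-concave, or if its own Lipschitz constant is far below $K$. Letting $K$ grow shows that the guarantee cannot hold for all $K$ at once.

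We then find what must be given up. Suppose one schedule satisfies $\|G(z_t)\|^2\le C(K)R^2\cdot\text{rate}(t)$ for all $K$. The table gives the best order of $\log C(K)$ as $K\to\infty$.
\begin{center}
\begin{tabular}{lll}
\hline
Rate & Horizon unknown & Horizon known\\
\hline
$1/t$ & impossible & $K^2$\\
$\log^ct/t$, \ $0<c<1$ & $K^{2/c}$ & $K^2/\log^cK$\\
$\log t/t$ & $K^2\log K$ & $K^2/\log K$\\
$\log^ct/t$, \ $c>1$ & $K^2/\log^{c-1}K$ & $K^2/\log^cK$\\
$1/t^{2-2p}$, \ $1/2<p<1$ & $K^{1/p}$ & $K^{1/p}$\\
\hline
\end{tabular}
\end{center}
In the last row and the last column, the lower bounds hold along an unbounded sequence of $K$, and they cover every first-order method with preset coefficients. The other lower bounds concern Anchored GDA and hold for all large $K$.

Exponential dependence on an unknown smoothness constant is familiar for stochastic gradient descent \citep{bach,yang}. The role of side information for preset methods in minimization was studied by \citet{arjevani}. To our knowledge, neither the instance-wise bound nor the trade-offs in the table were known.

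\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} A \emph{problem} is a continuously differentiable convex-concave function $L:\R^n\times\R^m\to\R$ together with a starting point $z_0$. A convex function of $x$ alone is a special case. Let $\mathcal Z^\star=\{z:G(z)=0\}$, which is closed and convex, and let $R=\operatorname{dist}(z_0,\mathcal Z^\star)$. Norms are Euclidean.

\paragraph{Assumptions.} We call a problem \emph{$K$-smooth} if it meets the assumptions of \citet{surina}:
\begin{enumerate}
\item \textit{Monotonicity}: $\langle G(z)-G(z'),z-z'\rangle\ge0$ for all $z,z'$. This follows from convexity-concavity.
\item \textit{Smoothness}: $\|G(z)-G(z')\|\le K\|z-z'\|$ for all $z,z'$.
\item \textit{Solvability}: $\mathcal Z^\star\ne\emptyset$.
\end{enumerate}

\paragraph{Algorithm.} A \emph{schedule} is a sequence $(\alpha_t,\beta_t)_{t\ge0}$ in $\R^2$, used in \eqref{eq:alg}. We impose no condition on signs, sizes or monotonicity. The schedule of \citet{surina} is
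\begin{equation}\label{eq:source}
\alpha_t=\frac1{K\sqrt{t+\gamma}},\qquad \beta_t=\frac{\gamma}{t+\gamma},
\end{equation}
which they analyze for $\gamma\ge2$. For any schedule, put
\[
a_t=1-\beta_t,\qquad q_t(k)=\sqrt{a_t^2+k^2\alpha_t^2},\qquad P_{s,T}(k)=\prod_{t=s}^{T-1}q_t(k).
\]
On the game $kxy$, a perturbation of $z_s$ is scaled by exactly $P_{s,T}(k)$ by time $T$. We call this product the \emph{amplification}.

\paragraph{Guarantees.} A \emph{rate} is a positive sequence $(\eps_t)_{t\ge1}$ tending to zero. Given a schedule and a rate, the \emph{price} $C(K)$ is the smallest constant such that
\begin{equation}\label{eq:price}
\|G(z_t)\|^2\le C(K)\,R^2\eps_t^2\qquad\text{for all $t\ge1$ and all $K$-smooth problems.}
\end{equation}
We set $C(K)=\infty$ if there is no such constant. The price is nondecreasing in $K$.

\section{Main Results}

\begin{theorem}[Instance-Wise Lower Bound]\label{thm:instance}
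Fix $K>0$.
\begin{enumerate}
\item[(a)] Suppose a schedule has $C(K)<\infty$ for a rate $(\eps_t)$. Then on every $K$-smooth problem,
\[
\liminf_{T\to\infty}\ \frac{\sum_{t<T}\|G(z_t)\|^2}{\log(1/\eps_T^2)}\ \ge\ K^2R^2 .
\]
In particular, if $\eps_t^2=1/t$, then $\limsup_t t\|G(z_t)\|^2\ge K^2R^2$.
\item[(b)] For every $\gamma>1$, the schedule \eqref{eq:source} has $C(K)<\infty$ for $\eps_t^2=1/t$. On every $K$-smooth problem it satisfies $\lim_t t\|G(z_t)\|^2=\gamma^2K^2R^2$.
\end{enumerate}
\end{theorem}

\noindent On each problem, the infimum of $\limsup_t t\|G(z_t)\|^2$ over schedules with the $\cO(1/t)$ guarantee is therefore exactly $K^2R^2$. In this sense the choice $\gamma=2$ can be improved by any factor below four, and by no factor above four.

\begin{theorem}[Unknown Lipschitz Constant]\label{thm:price}
Let $\eps_t^2=\ell(t)/t$ define a rate, where $\ell:\{0,1,\dots\}\to[1,\infty)$ is nondecreasing.
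\begin{enumerate}
\item[(a)] Some schedule has $C(K)<\infty$ for all $K$ if and only if $\ell(t)\to\infty$. For $\ell\equiv1$, every schedule has $C(K)=\infty$ whenever $K^2>\max\{1,C(1)\}$.
\item[(b)] Let $\ell(t)=\log^c(t+e)$ with $c>0$, and put
\[
\Phi_c(K)=\begin{cases}K^{2/c},&c<1,\\ K^2\log K,&c=1,\\ K^2/\log^{c-1}K,&c>1.\end{cases}
\]
Every schedule has $\liminf_{K\to\infty}\log C(K)/\Phi_c(K)>0$. Some schedule has $\log C(K)=\cO(\Phi_c(K))$.
\end{enumerate}
\end{theorem}

\noindent The value of this lower limit must depend on the schedule, because dividing all step sizes by $M$ changes the price to $M^2C(K/M)$.

Our last result covers a larger class. A \emph{method with preset coefficients} chooses, for each horizon $T$, real numbers $h_{ts}$ and $h'_{ts}$. It computes
\[
x_t=x_0-\sum_{s<t}h_{ts}\nabla_xL(z_s),\qquad y_t=y_0+\sum_{s<t}h'_{ts}\nabla_yL(z_s)\qquad(t\le T)
\]
and outputs $z_T$. Its price is defined by \eqref{eq:price}, applied to the output for each horizon. The class contains anchored, extragradient, optimistic and alternating methods with preset parameters.

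\begin{theorem}[Known Horizon and Other Methods]\label{thm:general}
Consider either of two cases:
\begin{enumerate}
\item[(i)] $\eps_t^2=1/t^{2-2p}$ and $\Psi(K)=K^{1/p}$, where $1/2<p<1$;
\item[(ii)] $\eps_t^2=\log^c(t+e)/t$ and $\Psi(K)=K^2/\log^c(K+e)$, where $c\ge0$.
\end{enumerate}
Every method with preset coefficients has $\limsup_{K\to\infty}\log C(K)/\Psi(K)>0$. Anchored GDA attains $\log C(K)=\cO(\Psi(K))$, with one schedule in case (i) and with one schedule per horizon in case (ii).
\end{theorem}

\noindent The proofs have four steps:
\begin{itemize}
\item \textit{A guarantee bounds the amplification.} We build a problem in three variables on which the amplification is visible in the gradient.
\item \textit{Small gradients prevent damping.} Any single trajectory bounds the amplification from below. This gives Theorem~\ref{thm:instance}(a).
\item \textit{Lower bounds on the price.} A polynomial inequality forces the steps to be long, and long steps amplify.
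\item \textit{Matching schedules.} We prove the upper bounds.
\end{itemize}
Step 3 uses the classical polynomial view of linear problems \citep{nemirovsky}. Step 4 builds on the recurrences of \citet{surina} and \citet{chen}. In Steps 1--3, the letter $A$ denotes constants that may depend on the schedule, the rate and the parameter $\tau$ below, but not on $t$, $T$ or $k$.

\subsection{Step 1: A Guarantee Bounds the Amplification}

On the game $kxy$ the anchor acts as a forcing term, which could cancel the amplified part of the trajectory. To exclude this, we start that game at its solution. A third variable perturbs it during finitely many steps and then leaves it alone.

\begin{lemma}\label{lem:kick}
Suppose a schedule has $C(1)<\infty$ for a rate $(\eps_t)$, and let $0<\tau\le1/4$. There are $t_0\ge1$, a constant $A$ and a nonzero polynomial $Q$ such that, for all $k\ge1/2$ and $T\ge t_0$, we have $P_{t_0,T}(k)>0$ and
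\[
|Q(k)|\,P_{t_0,T}(k)\le A\,\bigl(1+C(k+\tau)\bigr)\,\eps_T .
\]
\end{lemma}

\begin{proof}
\emph{A scalar problem.} Choose $t_0\ge1$ so that $\sqrt{C(1)}\,\eps_t\le1/8$ for $t\ge t_0$. Let $b,\sigma>0$ satisfy $[b-3\sigma,b+3\sigma]\subset(0,1/2)$. Let $\psi$ be a convex function whose derivative equals $-1$ on $(-\infty,b-\sigma]$, equals $0$ on $[b+\sigma,\infty)$, and is affine in between. For $0\le\eta\le\tau\sigma$, put
\[
f(w)=\tfrac14(w-1)^2+\eta\psi(w).
\]
The function $\eta\psi'$ is $\tau/2$-Lipschitz. So $f$ is $1$-smooth and $\frac12$-strongly convex, with minimizer $1$. Let $(w_t)$ be the iterates of \eqref{eq:alg} on $f$ from $w_0=0$. For every admissible $b,\sigma,\eta$, the guarantee gives
\begin{equation}\label{eq:ref}
|f'(w_t)|\le\sqrt{C(1)}\,\eps_t\le\tfrac18\quad\text{and}\quad \tfrac34\le w_t\le\tfrac54\qquad(t\ge t_0).
\end{equation}
Since $w_{t+1}=a_tw_t-\alpha_tf'(w_t)$, we have $(a_t,\alpha_t)\ne(0,0)$ for $t\ge t_0$. Thus $P_{t_0,T}(k)>0$.

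For $\eta=0$ the iterates do not depend on $b$ or $\sigma$. Choose $b,\sigma$ so that $[b-3\sigma,b+3\sigma]$ contains none of $w_0,\dots,w_{t_0}$ from that run. These iterates are continuous in $\eta$. Using \eqref{eq:ref} for later times, we can therefore fix $\eta>0$ such that
\[
|w_t-b|\ge2\sigma\qquad\text{for all }t\ge0 .
\]
Let $\chi_t=1$ if $w_t<b$, and $\chi_t=0$ otherwise. Then $\chi_t=0$ for $t\ge t_0$.

\emph{The polynomial.} Define complex polynomials in $k$ by
\[
Q_0=0,\qquad Q_{t+1}(k)=(a_t+ik\alpha_t)Q_t(k)-\eta\alpha_t\chi_t .
\]
We claim that $Q_t\equiv0$ implies $w_t=0$. This holds for $t=0$. Assume it for $t$, and suppose $Q_{t+1}\equiv0$.
\begin{itemize}
\item If $Q_t\equiv0$, then $w_t=0$ and $\chi_t=1$. This forces $\alpha_t=0$, so $w_{t+1}=0$.
\item If $Q_t\not\equiv0$, comparing degrees gives $\alpha_t=0$, and then $a_t=0$. Again $w_{t+1}=0$.
\end{itemize}
Because $w_{t_0}\ne0$, the polynomial $Q=Q_{t_0}$ is nonzero. For $T\ge t_0$ we have $|Q_T(k)|=|Q(k)|P_{t_0,T}(k)$.

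\emph{The hard problem.} Fix $k\ge1/2$ and $T\ge t_0$. We may assume that $C:=C(k+\tau)$ is finite. Put
\[
N=\max\{1,|Q_1(k)|,\dots,|Q_T(k)|\},\qquad\delta=\sqrt{\sigma/N}\le1,
\]
and consider
\[
L(w,x,y)=\tfrac14(w-1)^2+\eta\,\psi(w-\delta x)+kxy,\qquad z_0=(0,0,0).
\]
This function is convex in $(w,x)$ and linear in $y$. Its operator vanishes at $(1,0,0)$, so $R\le1$. Its Lipschitz constant is at most $\max\{\frac12,k\}+(1+\delta^2)\tau/2\le k+\tau$.

We show by induction that, for $t\le T$, the first coordinate of $z_t$ is $w_t$ and $x_t+iy_t=\delta Q_t(k)$. If this holds at time $t$, then $|\delta x_t|\le\delta^2N=\sigma$. Hence $\psi'(w_t-\delta x_t)=\psi'(w_t)=-\chi_t$. The $w$-component of $G(z_t)$ is thus $f'(w_t)$. The other two components, read as one complex number, equal
\begin{equation}\label{eq:complex}
-ik\,\delta Q_t(k)+\delta\eta\chi_t .
\end{equation}
Substituting into \eqref{eq:alg} gives the statement at time $t+1$.

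By \eqref{eq:complex} and the guarantee,
\begin{equation}\label{eq:seen}
\tfrac12\delta|Q_t(k)|\le\sqrt C\,\eps_t+\chi_t\qquad(1\le t\le T).
\end{equation}
Let $\bar\eps=\sup_t\eps_t$. Then \eqref{eq:seen} gives $\sigma/\delta=\delta N\le2(1+\bar\eps\sqrt C)$. Applying \eqref{eq:seen} again at $t=T$, where $\chi_T=0$, we obtain
\[
|Q_T(k)|\le\frac{2\sqrt C\,\eps_T}{\delta}\le\frac4\sigma\sqrt C\,(1+\bar\eps\sqrt C)\,\eps_T\le A(1+C)\eps_T .\qedhere
\]
\end{proof}

\subsection{Step 2: Small Gradients Prevent Damping}

A trajectory that stays away from the anchor must offset the pull with gradient steps. If its gradients are small, those steps are large compared with the pull. In the next lemma, $k$ need not be related to the problem.

\begin{lemma}\label{lem:cs}
Run any schedule on any problem, and let $\rho_t=\|z_t-z_0\|$. If $\rho_t>0$ and $k>0$, then
\[
\rho_{t+1}^2\le q_t(k)^2\rho_t^2\exp\Bigl(\frac{\|G(z_t)\|^2}{k^2\rho_t^2}\Bigr).
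\]
\end{lemma}

\begin{proof}
We have $z_{t+1}-z_0=a_t(z_t-z_0)-\alpha_tG(z_t)$. The triangle and Cauchy--Schwarz inequalities give
\[
\rho_{t+1}\le|a_t|\rho_t+|k\alpha_t|\,\frac{\|G(z_t)\|}{k}\le q_t(k)\sqrt{\rho_t^2+\|G(z_t)\|^2/k^2}.
\]
Square both sides and use $1+u\le e^u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}(a)]
Replacing $L$ by $L/K$ and $\alpha_t$ by $K\alpha_t$ leaves the iterates unchanged, so assume $K=1$. Fix $\tau\in(0,1/4]$ and apply Lemma~\ref{lem:kick}. Choose $k\in[1-2\tau,1-\tau]$ with $Q(k)\ne0$. Since $C(k+\tau)\le C(1)$, we get $P_{t_0,T}(k)=\cO(\eps_T)$.

Now take any $1$-smooth problem with $R>0$, and let $0<r<R$. The continuous function $\|G\|$ has a positive minimum on the closed ball of radius $r$ about $z_0$. Since $G(z_t)\to0$, there is $t_1\ge t_0$ with $\rho_t\ge r$ for all $t\ge t_1$. Iterating Lemma~\ref{lem:cs} yields
\[
r^2\le\rho_T^2\le\rho_{t_1}^2\,P_{t_1,T}(k)^2\exp\Bigl(\frac1{k^2r^2}\sum_{t<T}\|G(z_t)\|^2\Bigr).
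\]
Here $P_{t_1,T}(k)=P_{t_0,T}(k)/P_{t_0,t_1}(k)=\cO(\eps_T)$. Taking logarithms,
\[
\sum_{t<T}\|G(z_t)\|^2\ge k^2r^2\log(1/\eps_T^2)-\cO(1).
\]
The lower limit in the theorem is thus at least $(1-2\tau)^2r^2$. Let $\tau\to0$ and $r\to R$. For the last assertion, note that $\limsup_t t\|G(z_t)\|^2=M<\infty$ implies $\sum_{t<T}\|G(z_t)\|^2\le(M+o(1))\log T$.
\end{proof}

\begin{proof}[Proof of the negative part of Theorem~\ref{thm:price}(a)]
Let $\ell\equiv1$, $K\ge1$ and $C(K)<\infty$. The problem $\frac12(x-1)^2$ with $x_0=0$ is both $1$-smooth and $K$-smooth, and has $R=1$. By Theorem~\ref{thm:instance}(a),
\[
K^2\le\limsup_t t\|G(z_t)\|^2\le C(1)<\infty .
\]
So $C(K)$ cannot be finite for all $K$. A bounded $\ell$ changes the price by at most a constant factor.
\end{proof}

\subsection{Step 3: Lower Bounds on the Price}

We start with a Bernstein-type inequality. Its proof is a standard Poisson-integral argument; see \citet{boas} for the method.

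\begin{lemma}\label{lem:poisson}
Let $F$ be a complex polynomial with $F'(0)=1$, and let $0<\eps\le1/6$. Suppose that, for real $k$, we have $|F(k)|\le\eps$ when $|k|\le1$ and $|F(k)|\le\eps e^{\omega(|k|)}$ when $|k|>1$, where $\omega\ge0$ is measurable. Then
\[
I:=\int_1^\infty\frac{\omega(k)}{k^2}\,dk\ge\frac1{7\eps}.
\]
\end{lemma}

\begin{proof}
For non-real $\zeta$, every nonzero polynomial satisfies
\[
\log|F(\zeta)|\le\frac1\pi\int_\R\frac{|\operatorname{Im}\zeta|}{|k-\zeta|^2}\log|F(k)|\,dk ,
\]
as one checks for each linear factor. The kernel has total mass one. Let $|\zeta|=e\eps\le1/2$. Then $|k-\zeta|\ge|k|/2$ for $|k|\ge1$, so $|F(\zeta)|\le\eps\exp(8e\eps I/\pi)$. Cauchy's estimate on this circle gives $1\le e^{-1}\exp(8e\eps I/\pi)$. Finally, $8e/\pi<7$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:general}]
Put $\Lambda(k)=\log(1+C(k))$, and suppose for contradiction that $\Lambda=o(\Psi)$. Run the method with horizon $T$ on $L=kxy$ from $(1,0)$. Then $x_T$ is a real polynomial in $k$ of degree at most $T$, and it equals $1$ at $k=0$. So $F(k)=kx_T$ has $F'(0)=1$, and for $k\ne0$,
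\[
|F(k)|\le\|G(z_T)\|\le\sqrt{C(|k|)}\,\eps_T .
\]
A real polynomial of degree at most $d$ that is bounded by $M$ on $[-K,K]$ is bounded by $M(2|k|/K)^d$ for $|k|\ge K$. This is Chebyshev's extremal property \citep{rivlin}.

Set $\eps=(1+\sqrt{C(1)})\eps_T$ and $K=56T\eps$, which tends to infinity with $T$. For large $T$, Lemma~\ref{lem:poisson} applies with $\omega=\Lambda$ on $(1,K]$ and $\omega(k)=\Lambda(K)+(T+1)\log(2k/K)$ for $k>K$. It gives
\[
\frac1{7\eps}\le\int_1^K\frac{\Lambda(k)}{k^2}\,dk+\frac{\Lambda(K)}K+\frac{4T}K .
\]
The last term equals $1/(14\eps)$. In both cases of the theorem, $\Psi(K)/K\to\infty$ and $\int_1^K\Psi(k)k^{-2}dk=\cO(\Psi(K)/K)$. The other two terms are therefore $o(\Psi(K)/K)$.

In case (i), $K\asymp T^p$. In case (ii), $K\asymp\sqrt{T\log^cT}$. Either way $\Psi(K)\asymp T$, so $\Psi(K)/K\asymp1/\eps$. This is a contradiction.
\end{proof}

For the rest of this step, fix $c>0$, the rate $\eps_t^2=\log^c(t+e)/t$, and a schedule. We may assume $C(1)<\infty$, since otherwise the lower bound in Theorem~\ref{thm:price}(b) is trivial. Take $t_0$, $f$ and $(w_t)$ from the proof of Lemma~\ref{lem:kick} with $\tau=1/4$. From $a_tw_t=w_{t+1}+\alpha_tf'(w_t)$ and \eqref{eq:ref}, we get
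\begin{equation}\label{eq:a}
|a_t|\le r_t\Bigl(1+\frac{|\alpha_t|}6\Bigr),\qquad r_t:=\frac{w_{t+1}}{w_t}\in\Bigl[\frac35,\frac53\Bigr]\qquad(t\ge t_0).
\end{equation}
The next lemma says that the steps must be long in total, even when each very large step is counted only logarithmically.

\begin{lemma}\label{lem:long}
There is $\kappa_0>0$ such that $\sum_{s=t_0}^{t-1}\log(1+|\alpha_s|)\ge\kappa_0/\eps_t$ for all large $t$.
\end{lemma}

\begin{proof}
Run the schedule on $L=kxy$ from $(1,0)$, and write $x_s+iy_s=1+U_s(k)$. Then
\[
U_0=0,\qquad U_{s+1}=(a_s+ik\alpha_s)U_s+ik\alpha_s .
\]
The polynomial $F(k)=k(1+U_t(k))$ has $F'(0)=1$ and $|F(k)|=\|G(z_t)\|$. So $|F|\le\eps:=(1+\sqrt{C(1)})\eps_t$ on $[-1,1]$.

Put $M_s(k)=(1+|\alpha_s|)\sqrt{1+3k^2\alpha_s^2}$, which is at least $\max\{1,|k\alpha_s|\}$. For $s\ge t_0$, \eqref{eq:a} gives $q_s(k)\le r_sM_s(k)$. Hence
\[
\frac{|U_{s+1}|}{w_{s+1}}\le M_s(k)\Bigl(\frac{|U_s|}{w_s}+\frac43\Bigr).
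\]
The polynomial $U_{t_0}$ has degree at most $t_0$, and $\eps\ge1/t$. So for $|k|\ge1$ and some $A\ge1$,
\[
|F(k)|\le\eps\cdot At^2|k|^{t_0+1}\prod_{s=t_0}^{t-1}M_s(k).
\]
The integral $\int_1^\infty\log(1+3k^2\alpha^2)k^{-2}dk$ is always at most $\pi\sqrt3\,|\alpha|$. For $|\alpha|\ge1$ it is also at most $\log(4\alpha^2)+2$. It is therefore at most an absolute constant times $\log(1+|\alpha|)$. For large $t$, Lemma~\ref{lem:poisson} now gives
\[
\frac1{7\eps}\le A\log t+A\sum_{s=t_0}^{t-1}\log(1+|\alpha_s|).
\]
Since $\log t=o(1/\eps_t)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:H}
Let $H_T(k)=\sum_{t=t_0}^{T-1}\log(1+k^2\alpha_t^2)$. For all large $k$ and all $T\ge t_0$,
\[
2\log\bigl(1+C(k+1)\bigr)\ge\frac{H_T(k)}{10}-\frac{8C(1)}{k^2}\sum_{t=1}^{T-1}\eps_t^2-A .
\]
\end{lemma}

\begin{proof}
Let $k\ge3$, $t\ge t_0$ and $X=k^2\alpha_t^2$. We claim that
\begin{equation}\label{eq:onestep}
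q_t(k)^2\ge r_t^2\,(1+X)^{1/10}\exp\bigl(-8C(1)\eps_t^2/k^2\bigr).
\end{equation}
If $X\ge9$, then $q_t(k)^2\ge X\ge\frac{25}9\sqrt{1+X}$, which suffices. If $X<9$, then $|\alpha_t|\le1$, and $|a_t|\le2$ by \eqref{eq:a}. Therefore
\[
\frac{q_t(k)^2}{q_t(k/2)^2}=1+\frac{3X}{4a_t^2+X}\ge1+\frac{3X}{25}\ge(1+X)^{1/10}.
\]
Apply Lemma~\ref{lem:cs} to $(w_t)$ with $k/2$ in place of $k$. With \eqref{eq:ref}, it gives $q_t(k/2)^2\ge r_t^2\exp(-8C(1)\eps_t^2/k^2)$. This proves \eqref{eq:onestep}.

Multiply \eqref{eq:onestep} over $t_0\le t<T$. The factors $r_t$ telescope to a number at least $3/5$. On the other hand, $|Q(k)|$ is bounded away from zero for large $k$, so Lemma~\ref{lem:kick} gives $P_{t_0,T}(k)\le A(1+C(k+1))$. Take logarithms.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:price}(b)]
Let $\kappa>0$ be a constant chosen below, let $k$ be large, and set
\[
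T=\bigl\lfloor\exp\bigl((\kappa k^2)^{1/c}\bigr)\bigr\rfloor,\qquad B=3+2/c .
\]
Then $\sum_{t=1}^{T-1}\eps_t^2\le\log^c(T+e)(1+\log T)\le2(\kappa k^2)^{1+1/c}$. Lemma~\ref{lem:H} becomes
\begin{equation}\label{eq:gainloss}
2\log\bigl(1+C(k+1)\bigr)\ge\frac{H_T(k)}{10}-16\,C(1)\,\kappa^{1/c+1}k^{2/c}-A .
\end{equation}
If $H_T(k)\ge k^B$, the right side exceeds $\Phi_c(k)$. So suppose $H_T(k)<k^B$.

Let $\hat\alpha_s=|\alpha_s|$ if $t_0\le s<T$ and $k|\alpha_s|\le1$, and let $\hat\alpha_s=0$ otherwise. A step with $k|\alpha_s|>1$ has $\log(1+|\alpha_s|)\le\log(1+k^2\alpha_s^2)$. Such steps before time $T$ thus contribute less than $k^B$ to the sum in Lemma~\ref{lem:long}. For $t\ge k^{3B}$ and large $k$, we have $k^B\le\kappa_0/(2\eps_t)$. Hence
\[
\sum_{s<t}\hat\alpha_s\ge\frac{\kappa_0}{2\eps_t}\qquad(k^{3B}\le t\le T).
\]
Hardy's inequality \citep{hardy} states that $\sum_{t\ge1}\bigl(\frac1t\sum_{s<t}\hat\alpha_s\bigr)^2\le4\sum_{s\ge0}\hat\alpha_s^2$ for any nonnegative sequence. Since $\log(1+X)\ge X/2$ on $[0,1]$,
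\[
H_T(k)\ge\frac{k^2}2\sum_s\hat\alpha_s^2\ge\frac{\kappa_0^2}{32}\,k^2\sum_{k^{3B}\le t\le T}\frac1{t\log^c(t+e)} .
\]
By Appendix~\ref{app}, the right side has order $\Phi_c(k)$. If $c\ge1$, the negative terms in \eqref{eq:gainloss} are $o(\Phi_c(k))$, and we take $\kappa=1$. If $c<1$, the right side is asymptotic to $\frac{\kappa_0^2}{32(1-c)}\kappa^{1/c-1}k^{2/c}$. The positive term in \eqref{eq:gainloss} then dominates once $\kappa$ is small enough. In all cases $\log C(k+1)=\Omega(\Phi_c(k))$.
\end{proof}

\subsection{Step 4: Matching Schedules}

Let $\alpha_t>0$ and $0<\beta_t\le1$. Take a $K$-smooth problem, and let $z^\star$ be the projection of $z_0$ onto $\mathcal Z^\star$. Expanding the square shows that the map $z\mapsto a_tz-\alpha_tG(z)$ is $q_t(K)$-Lipschitz. Therefore
\begin{equation}\label{eq:dist}
\|z_{t+1}-z^\star\|\le q_t(K)\|z_t-z^\star\|+\beta_tR .
\end{equation}
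Put $\mu_t=\beta_t/\alpha_t$ and $v_t=G(z_t)+\mu_t(z_t-z_0)$. Then $z_{t+1}-z_t=-\alpha_tv_t$ and $\|v_0\|\le KR$. With $\tilde v_t=a_tv_t+G(z_{t+1})-G(z_t)$, we have
\begin{equation}\label{eq:v}
v_{t+1}=\tilde v_t+(\mu_{t+1}-\mu_t)(z_{t+1}-z_0),\qquad\|\tilde v_t\|\le q_t(K)\|v_t\| .
\end{equation}
The inequality is the same Lipschitz bound, applied to $z_t$ and $z_{t+1}$. Up to scaling, \eqref{eq:v} is the difference recurrence of \citet{surina}.

\begin{proof}[Proof of Theorem~\ref{thm:instance}(b)]
Assume $K=1$. In this proof, $A$ depends only on $\gamma$.

\emph{The guarantee.} We have
\[
q_t(1)^2=1-\frac{2\gamma-1}{t+\gamma}+\frac{\gamma^2}{(t+\gamma)^2},\qquad\text{so}\qquad P_{s,T}(1)\le A\Bigl(\frac{s+\gamma}{T+\gamma}\Bigr)^{\gamma-1/2}.
\]
Unrolling \eqref{eq:dist} gives $\rho_t=\|z_t-z_0\|\le AR$. Also $\mu_t=\gamma/\sqrt{t+\gamma}$, so unrolling \eqref{eq:v} gives
\[
\|v_T\|\le\frac{AR}{(T+\gamma)^{\gamma-1/2}}\Bigl(1+\sum_{s<T}(s+\gamma)^{\gamma-2}\Bigr)\le\frac{AR}{\sqrt{T+\gamma}} .
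\]
The last step uses $\gamma>1$. Hence $\|G(z_T)\|\le\|v_T\|+\mu_T\rho_T\le AR/\sqrt T$.

We will use the following fact twice. If $\theta>0$ and $X_{t+1}\le(1-\theta/t)X_t+o(1/t)$, then $\limsup_tX_t\le0$. Indeed, for each $\delta>0$ we eventually have $X_{t+1}-\delta\le(1-\theta/t)(X_t-\delta)$.

\emph{The iterates converge.} We follow the usual argument for Halpern iterations \citep{xu}. The inequality $\|u+u'\|^2\le\|u\|^2+2\langle u',u+u'\rangle$ gives
\[
\|z_{t+1}-z^\star\|^2\le q_t(1)^2\|z_t-z^\star\|^2+2\beta_t\langle z_0-z^\star,z_{t+1}-z^\star\rangle .
\]
The iterates are bounded and their cluster points lie in $\mathcal Z^\star$. As $z^\star$ is the projection of $z_0$, the inner product has upper limit at most zero. So $z_t\to z^\star$ and $\rho_t\to R$.

\emph{The limit.} Both $z_{t+1}-z_t$ and $\tilde v_t-v_t$ are $\cO(1/t)$. Also $\mu_{t+1}-\mu_t=-\frac\gamma2(t+\gamma)^{-3/2}+\cO(t^{-5/2})$. Squaring \eqref{eq:v} gives
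\[
\|v_{t+1}\|^2\le q_t(1)^2\|v_t\|^2-\gamma(t+\gamma)^{-3/2}\langle v_t,z_t-z_0\rangle+\cO(t^{-5/2}).
\]
Moreover $\rho_{t+1}^2-\rho_t^2=-2(t+\gamma)^{-1/2}\langle v_t,z_t-z_0\rangle+\cO(t^{-2})$. So $V_t=(t+\gamma)\|v_t\|^2$ satisfies
\[
V_{t+1}\le\Bigl(1-\frac{2\gamma-2}t\Bigr)V_t+\frac\gamma2(\rho_{t+1}^2-\rho_t^2)+\cO(t^{-3/2}).
\]
Since $\rho_t\to R$, the fact above applies to $X_t=V_t-\frac\gamma2(\rho_t^2-R^2)$ and gives $V_t\to0$. Therefore
\[
\sqrt{t+\gamma}\;G(z_t)=\sqrt{t+\gamma}\;v_t-\gamma(z_t-z_0)\ \longrightarrow\ \gamma(z_0-z^\star).\qedhere
\]
\end{proof}

The remaining upper bounds follow from one estimate that is valid for every $K$.

\begin{lemma}\label{lem:upper}
Let $\beta_t=4/(t+8)$ and $\alpha_t=1/\nu_t$, where $(\nu_t)$ is positive and nondecreasing. On every $K$-smooth problem and for all $T\ge1$,
\[
\|G(z_T)\|\le\frac{6\,\Gamma^2R\,(K+6\nu_T)}T,\qquad\text{where}\quad\Gamma^2=\prod_{t<T:\ K^2\alpha_t^2>\beta_t/2}(1+2K^2\alpha_t^2).
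\]
\end{lemma}

\begin{proof}
Since $\beta_t\le1/2$, we always have $q_t(K)^2\le(1-\beta_t/2)^2(1+2K^2\alpha_t^2)$. When $K^2\alpha_t^2\le\beta_t/2$, we have $q_t(K)\le1-\beta_t/2$. So for $s\le t\le T$,
\[
P_{s,t}(K)\le\Gamma\pi_{s,t},\qquad\pi_{s,t}:=\prod_{j=s}^{t-1}\Bigl(1-\frac{\beta_j}2\Bigr)=\frac{(s+6)(s+7)}{(t+6)(t+7)} .
\]
Unroll \eqref{eq:dist} and use $\sum_{s<t}\frac{\beta_s}2\pi_{s+1,t}=1-\pi_{0,t}$. This gives $\|z_t-z^\star\|\le2\Gamma R$, and so $\|z_t-z_0\|\le3\Gamma R$, for $t\le T$. Next, $\mu_s=4\nu_s/(s+8)$ satisfies
\[
|\mu_{s+1}-\mu_s|\le\frac{4(\nu_{s+1}-\nu_s)}{s+9}+\frac{4\nu_s}{(s+8)(s+9)},\qquad\text{so}\qquad\sum_{s<T}\pi_{s+1,T}|\mu_{s+1}-\mu_s|\le\frac{8\nu_T}T .
\]
Since $\pi_{0,T}\le6/T$, unrolling \eqref{eq:v} gives $\|v_T\|\le(6\Gamma K+24\Gamma^2\nu_T)R/T$. Finally, add $\mu_T\|z_T-z_0\|\le12\Gamma R\nu_T/T$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:price} and~\ref{thm:general}]
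Write $\eps_t^2=\ell(t)/t$, taking $\ell(0)=1$ in case (i) of Theorem~\ref{thm:general}. If $\nu_T\le\sqrt{2T\ell(T)}$, Lemma~\ref{lem:upper} gives
\[
\|G(z_T)\|^2\le36(K+9)^2\,\Gamma^4R^2\eps_T^2 .
\]
It remains to bound $\log\Gamma^2$ uniformly in $T$.

\emph{Unknown horizon.} Take $\nu_t=\sqrt{(t+1)\ell(t)}$. Since $\beta_t/2\ge1/(4(t+1))$,
\[
\log\Gamma^2\le\sum_{t:\ \ell(t)<4K^2}\log\Bigl(1+\frac{2K^2}{(t+1)\ell(t)}\Bigr).
\]
If $\ell(t)\to\infty$, the sum has finitely many terms. This completes Theorem~\ref{thm:price}(a).

Let $\ell(t)=\log^c(t+e)$ with $c>0$. The terms with $t<K$ contribute $\cO(K\log K)$. The others contribute $\cO(\Phi_c(K))$, by $\log(1+u)\le u$ and Appendix~\ref{app} with $B=1$ and $\kappa=4$. This completes Theorem~\ref{thm:price}(b).

In case (i) of Theorem~\ref{thm:general}, the sum is at most
\[
\log(1+2K^2)+\int_0^\infty\log(1+2K^2u^{-2p})\,du=\cO(K^{1/p}).
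\]

\emph{Known horizon.} In case (ii), take the constant sequence $\nu_t=\sqrt{T\ell(T)}$. Then
\[
\log\Gamma^2\le T\log\Bigl(1+\frac{2K^2}{T\ell(T)}\Bigr).
\]
This is $\cO(K\log K)$ for $T\le K$, and at most $2K^2/\log^c(K+e)$ for $T>K$.
\end{proof}

\section{Note on Scope and Verification}
All lower bounds here concern parameters fixed in advance. They do not apply to rules that estimate $K$ from observed gradients. Theorems~\ref{thm:instance} and~\ref{thm:price} also require both players to use the same parameters. Theorem~\ref{thm:instance}(a) bounds partial sums, and hence an upper limit; it does not bound each iterate separately. This manuscript was written by an AI system, and its proofs have not been checked in a proof assistant.

\appendix
\section{Asymptotics of the Sum Behind $\Phi_c$}\label{app}
Fix $B,\kappa,c>0$, and put $Y=(\kappa k^2)^{1/c}$. The function $1/(t\log^c(t+e))$ is decreasing. Its sum over the integers in $[k^B,e^Y]$ therefore differs from its integral by $\cO(k^{-B})$. On this range, $\log(t+e)/\log t\to1$ uniformly as $k\to\infty$. Substituting $u=\log t$ gives
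\[
k^2\sum_{k^B\le t\le e^Y}\frac1{t\log^c(t+e)}\ \sim\ k^2\int_{B\log k}^{Y}\frac{du}{u^c}\ \sim\
\begin{cases}
\dfrac{\kappa^{1/c-1}}{1-c}\,k^{2/c},&c<1,\\[2ex]
2k^2\log k,&c=1,\\[1ex]
\dfrac{B^{1-c}}{c-1}\,\dfrac{k^2}{\log^{c-1}k},&c>1.
\end{cases}
\]
In each case this is a positive constant times $\Phi_c(k)$.

\end{document}
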